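# The exact price of unknown noise in high-dimensional random shift models

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $X_1,\dots,X_n$ be i.i.d. copies of $X=\theta+\xi$ in $\mathbb R^d$, where the noise has an unknown symmetric density $e^{-V}$ with $I\preceq V''\preceq\kappa I$. In fixed dimension, a smooth functional $f(\theta)$ can be estimated asymptotically as well as if $V$ were known. We find exactly what is lost in high dimension. Suppose that $f$ has Hölder smoothness $s$, that $d=o(n^{1-1/s})$, and that $d^{K-2}\ll n\ll d^K$ for an odd integer $K\ge3$. Then the minimax ratio of the mean squared error to the Cramér–Rao bound converges to
$$\Big(\frac{\kappa+K}{\sqrt\kappa+\sqrt{K(\kappa+K-1)}}\Big)^2 .$$
Thus the best attainable efficiency is a step function of $\log d/\log n$, and adaptation to the noise is possible if and only if $d=n^{o(1)}$. For $d\gg n^{1/3}$, bias-corrected estimators based on sample means are asymptotically minimax, including the constant. The upper bound rests on an extension of the Brascamp–Lieb variance inequality to polynomial approximation of any degree.

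**Keywords** Smooth functionals · Efficiency · Adaptive estimation · Random shift model · Brascamp–Lieb inequality

## 1 Introduction

In 1956, Stein [23] asked when an infinite-dimensional nuisance parameter costs nothing asymptotically. A basic example is the center of a symmetric distribution of unknown shape. Stone [24] constructed an estimator of the center that attains the Cramér–Rao bound for every symmetric density with finite Fisher information, and Bickel [2] developed a general theory of such *adaptive* estimators. Recent work on the real line includes [20, 26]. Klaassen [13] showed that efficient estimation essentially requires consistent estimation of the efficient influence function. This is a mild requirement in fixed dimension, but not when the dimension grows with the sample size.

Koltchinskii and Zhilova [18, 19] studied estimation of a smooth functional $f(\theta)$ in the high-dimensional random shift model $X=\theta+\xi$. For $d\asymp n^\alpha$, they identified $1/(1-\alpha)$ as the smoothness threshold for the $\sqrt n$-rate. In [19] they treated known noise satisfying a Poincaré inequality, and proved that an unknown covariance of Gaussian noise causes no loss of efficiency. Their estimators have limit variance $\langle\Sigma_\xi f'(\theta),f'(\theta)\rangle$, where $\Sigma_\xi$ is the covariance of the noise. This variance can also be attained without knowing the law of the noise [8, 15].

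For non-Gaussian noise, however, the Cramér–Rao bound is generally smaller. Koltchinskii and Wahl [17] attained it, at the same smoothness threshold, for *known* smooth log-concave noise. This leaves Stein's question for these models: how much of the Fisher information can be used when the noise is unknown and the dimension is large?

We answer this question for symmetric strongly log-concave noise with a given condition number. In the worst case, one can use precisely the information carried by polynomials of those degrees $k$ for which $d^k\ll n$. We compute the resulting minimax loss of efficiency, construct an estimator attaining it, and prove a matching lower bound for all estimators. The limit does not depend on the functional.

Step-shaped risk curves with transitions at integer powers of $d$ are known for kernel regression [10]. The statistical work closest to our lower bound is that of Baliga [1], who determines the sample complexity of estimating the whole score of a smooth strongly log-concave law, up to constant factors in the exponent. Neither paper concerns efficiency of estimation of $f(\theta)$. Further connections are described after the corresponding statements.

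## 2 Random shift models with unknown noise

We write $\|\cdot\|$ for the Euclidean norm and for the operator norms of matrices and multilinear forms. Primes denote derivatives in the space variable, and $\partial_h$ is the derivative along a vector $h$. The notation $A\lesssim B$ means that $A\le CB$ with a constant independent of $n$ and $d$. For $s=l+\rho$ with an integer $l\ge1$ and $\rho\in(0,1]$, let
$$\|f\|_{C^s}:=\max_{0\le j\le l}\sup_x\|f^{(j)}(x)\|\ \vee\ \sup_{x\ne y}\frac{\|f^{(l)}(x)-f^{(l)}(y)\|}{\|x-y\|^\rho}.$$

For $\kappa>1$, let $\mathcal V_d(\kappa)$ be the class of even functions $V\in C^2(\mathbb R^d)$ such that $\mu_V(dx)=e^{-V(x)}dx$ is a probability measure and
$$I\preceq V''(x)\preceq\kappa I,\qquad x\in\mathbb R^d.$$
All these measures have Poincaré constant at most one. We observe $X_i=\theta+\xi_i$, $i=1,\dots,n$, with i.i.d. $\xi_i\sim\mu_V$. The Fisher information and the efficient variance are
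$$\mathcal I_V:=\mathbb E\,V'(\xi)\otimes V'(\xi)=\mathbb EV''(\xi),\qquad \sigma_f^2(\theta,V):=\langle\mathcal I_V^{-1}f'(\theta),f'(\theta)\rangle.$$
The price of not knowing $V$ is measured by
$$\mathfrak R_n:=\inf_T\ \sup_{V\in\mathcal V_d(\kappa)}\ \sup_{\theta\in\Theta}\frac{n\,\mathbb E_{\theta,V}(T-f(\theta))^2}{\sigma_f^2(\theta,V)},$$
where the infimum is over all estimators $T=T(X_1,\dots,X_n)$.

**Assumption 1** The numbers $s>1$, $\kappa>1$ and $c_0>0$ are fixed, while $d$, $f$ and $\Theta\subset\mathbb R^d$ may depend on $n$. We have $\|f\|_{C^s}\le1$, and $\|f'\|\ge c_0$ on $\Theta$. The set $\Theta$ contains a ball of radius $\tau_n$, where $\sqrt n\,\tau_n\to\infty$.

This covers both global and local minimax risks. For $K\ge1$, put
$$\delta_K:=\frac{\kappa-1}{\sqrt K+\sqrt{\kappa(\kappa+K-1)}},\qquad \Lambda_K(\kappa):=\frac1{1-\delta_K^2}=\Big(\frac{\kappa+K}{\sqrt\kappa+\sqrt{K(\kappa+K-1)}}\Big)^2.$$
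Our main result is the following.

**Theorem 1** *Suppose that Assumption 1 holds and $d=o(n^{1-1/s})$. Let $K\ge3$ be an odd integer. If $d^{K-2}=o(n)$ and $n=o(d^K)$, then*
$$\lim_{n\to\infty}\mathfrak R_n=\Lambda_K(\kappa).$$

**Corollary 1** *Suppose that Assumption 1 holds and $d=o(n^{1-1/s})$. Then $\mathfrak R_n\to1$ if and only if $\log d=o(\log n)$.*

For $d\asymp n^\alpha$ and $s>1/(1-\alpha)$, the first steps are as follows.

| Range of $\alpha$ | $\lim\mathfrak R_n$ | $\kappa=10$ | $\kappa=100$ |
|---|---|---|---|
| $1/3<\alpha<1$ | $\Lambda_3(\kappa)$ | 2.01 | 14.04 |
| $1/5<\alpha<1/3$ | $\Lambda_5(\kappa)$ | 1.69 | 10.25 |
| $1/7<\alpha<1/5$ | $\Lambda_7(\kappa)$ | 1.53 | 8.26 |

*Remark 1* The sequence $\Lambda_K(\kappa)$ is strictly decreasing, and $\Lambda_K(\kappa)=1+(\sqrt\kappa-1)^2/K+O(K^{-2})$ as $K\to\infty$. For fixed $K$, we have $\Lambda_K(\kappa)\sim\kappa/(1+\sqrt K)^2$ as $\kappa\to\infty$. Hence, over all smooth symmetric log-concave laws, the loss is unbounded whenever $d$ grows as a power of $n$.

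*Remark 2* The order $n^{1-1/s}$ in the restriction on $d$ cannot be improved for general $f$, even for known Gaussian noise [18]. At a transition $n\asymp d^K$, the results below place all limit points of $\mathfrak R_n$ in $[\Lambda_{K+2}(\kappa),\Lambda_K(\kappa)]$. We do not determine the limit there.

Theorem 1 is obtained from an estimator, an analytic inequality and a lower bound, which we describe in turn.

### 2.1 Estimators attaining the polynomial information

Let $\mathcal P_k$ be the space of polynomials on $\mathbb R^d$ of degree at most $k$. Write $\|\cdot\|_p$ for the norm of $L_p(\mu_V)$, and $\Pi_k$ for the orthogonal projection of $L_2(\mu_V)$ onto $\mathcal P_k$. Following Kagan [12], define the polynomial score and the polynomial information by
$$S_k:=\Pi_kV',\qquad\mathcal I_{V,k}:=\mathbb E\,S_k(\xi)\otimes S_k(\xi).$$
Integration by parts gives
$$\mathbb E\,q(\xi)S_k(\xi)=\mathbb E\,q'(\xi),\qquad q\in\mathcal P_k.\tag{1}$$
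In particular, $S_1(x)=\Sigma_\xi^{-1}x$, and for $k\ge1$,
$$I\preceq\Sigma_\xi^{-1}=\mathcal I_{V,1}\preceq\mathcal I_{V,k}\preceq\mathcal I_V\preceq\kappa I.$$

Fix an odd $k$. For $u\in\mathbb R^d$, let $\psi_u:=\langle\mathcal I_{V,k}^{-1}u,S_k\rangle$. This is an odd polynomial, it is linear in $u$, and
$$\mathbb E\psi_u'(\xi)=u,\qquad\|\psi_u\|_2^2=\langle\mathcal I_{V,k}^{-1}u,u\rangle\le\|u\|^2.\tag{2}$$
We construct an estimator with influence function $\psi_{f'(\theta)}$.

Take $l+3$ disjoint blocks of $N=\lfloor n/(l+3)\rfloor$ observations, labelled $0,\dots,l+2$. Let $P^{(j)}$ and $\bar X_j$ be the empirical measure and the mean of block $j$. Start from the Taylor expansion estimator
$$T^0:=\sum_{j=0}^l\frac1{j!}f^{(j)}(\bar X_0)[\bar X_1-\bar X_0,\dots,\bar X_j-\bar X_0].$$
Put $\hat u:=f'(\bar X_{l+1})$ and
$$\hat q:=\operatorname{argmin}\big\{P^{(l+2)}q^2:\ q\in\mathcal P_k,\ P^{(l+2)}q'=\hat u\big\},\qquad\hat r:=\hat q-\langle\hat u,\cdot\rangle.$$
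If the minimizer is not unique, set $\hat r=0$. Let
$$T^1:=T^0+\frac12\int\big(\hat r(x)-\hat r(2\bar X_0-x)\big)P^{(1)}(dx).$$
Finally, average $T^1$ over the $l+3$ cyclic relabellings of the blocks, and project the average onto $[-2,2]$. Denote the result by $\hat T_k$. It uses neither $V$ nor $\kappa$, and $\hat q$ is found by solving a linear system.

**Theorem 2** *Let $k$ be odd, $s>1$ and $\beta:=(s-1)\wedge1$. There are constants $c,C>0$, depending only on $k,s,\kappa$, with the following property. If $d^k\le cn$, then for all $V\in\mathcal V_d(\kappa)$, all $\theta\in\mathbb R^d$ and all $f$ with $\|f\|_{C^s}\le1$,*
$$\Big\|\hat T_k-f(\theta)-\frac1n\sum_{i=1}^n\psi_{f'(\theta)}(\xi_i)\Big\|_{L_2(\mathbb P)}\le\frac C{\sqrt n}\Big[\sqrt{\frac{d^k}n}+\Big(\frac dn\Big)^{\beta/2}\Big]+C\Big(\frac dn\Big)^{s/2}.\tag{3}$$

If $d^k=o(n)$ and $d=o(n^{1-1/s})$, it follows that, uniformly in $f,\theta,V$,
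$$n\,\mathbb E_{\theta,V}(\hat T_k-f(\theta))^2=\langle\mathcal I_{V,k}^{-1}f'(\theta),f'(\theta)\rangle+o(1).\tag{4}$$
By the Berry–Esseen theorem and Lemma 1(a) below, $\hat T_k$ is also asymptotically normal with this variance, uniformly over $\|f'(\theta)\|\ge c_0$.

For $k=1$, the variance in (4) is the variance $\langle\Sigma_\xi f'(\theta),f'(\theta)\rangle$ obtained in [19]. Although it is generally inefficient, it yields the minimax ratio when the noise is unknown and $d\gg n^{1/3}$.

*Remark 3* Estimators of the form $T^0$ were studied by Koltchinskii and Li [15]. Approaching the efficient score through a growing family of moment conditions is a classical idea in fixed dimension [12, 22].

### 2.2 A Brascamp–Lieb inequality for polynomial approximation

To compare (4) with the Cramér–Rao bound, we need a sharp estimate of the information missed by polynomials. It comes from the following inequality, which requires neither symmetry nor an upper bound on $V''$.

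**Theorem 3** *Let $\mu(dx)=e^{-V(x)}dx$ be a probability measure on $\mathbb R^d$ with $V\in C^2$ and $V''\succeq I$. For every integer $k\ge0$ and every continuously differentiable $g\in L_2(\mu)$,*
$$\inf_{q\in\mathcal P_k}\int(g-q)^2d\mu\le\int\big\langle(V''+kI)^{-1}g',g'\big\rangle\,d\mu.\tag{5}$$

The case $k=0$ is the Brascamp–Lieb inequality [6]. Second-order versions, including the weight $(V''+I)^{-1}$ for even functions and measures, appear in [5, 9].

Since $(V''+kI)^{-1}\preceq I/(k+1)$, inequality (5) strengthens the theorem of Bizeul and Klartag [4], in which the right-hand side is $(k+1)^{-1}\int\|g'\|^2d\mu$. Their strategy, which builds on Klartag and Putterman [14], is to find a quantity that is monotone along the heat flow and examine it at large times. We follow this strategy with a different monotone quantity, which retains the matrix weight. That weight gives the exact constant in the next result.

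**Proposition 1** *For every odd $K\ge3$ and every $V\in\mathcal V_d(\kappa)$,*
$$\mathcal I_{V,K-2}^{-1}\preceq\Lambda_K(\kappa)\,\mathcal I_V^{-1}.$$

### 2.3 Least favorable noise

**Theorem 4** *Suppose that Assumption 1 holds, $K\ge3$ is odd and $n=o(d^K)$. Then*
$$\liminf_{n\to\infty}\mathfrak R_n\ge\Lambda_K(\kappa).$$

The construction couples the component of the noise along $f'(\theta)$ to a random polynomial of degree $K$ in the remaining coordinates. A statistician who knows the polynomial can use it to predict part of this component. But the polynomial has about $d^K$ coefficients, and we show that $o(d^K)$ observations make asymptotically none of this gain available.

Random polynomials were used in lower bounds for regression in [3], and random tensor perturbations of the Gaussian density in [1]. Here the perturbation must use the curvature constraint optimally, and we must compute the Fisher information of the resulting mixture.

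## 3 Proofs

We begin with the proof of Theorem 3.

*Proof* Multiplying $g$ by smooth cutoffs $\chi(\cdot/R)$ and letting $R\to\infty$, we may assume that $g$ has compact support. After a translation, $\xi\sim\mu$ has mean zero. Put $p:=\Pi_kg$ and $r:=g-p$. These functions and their gradients grow at most polynomially.

*Step 1: the heat flow.* Let $Y_t=\xi+\sqrt tZ$, where $Z\sim N(0,I)$ is independent of $\xi$, and let $\mu_t=e^{-V_t}dy$ be the law of $Y_t$. Put
$$Q_th(y):=\mathbb E(h(\xi)\mid Y_t=y),\qquad\eta:=\frac1{1+t}.$$
Differentiation gives
$$V_t''=t^{-1}I-t^{-2}\operatorname{Cov}(\xi\mid Y_t=y),\qquad(Q_th)'=t^{-1}\operatorname{Cov}(h(\xi),\xi\mid Y_t=y).$$
The potential of the conditional law has Hessian at least $(1+1/t)I$. By [6], its Poincaré constant is at most $t\eta$. Therefore, for $h=r$ or $h=p$,
$$\eta I\preceq V_t''\preceq t^{-1}I,\qquad\|(Q_th)'\|^2\le\eta^2Q_t\|h'\|^2.\tag{6}$$

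For $t>0$, the functions $V_t$ and $Q_th$ are smooth. Their derivatives are polynomials in $y$, $1/t$ and conditional moments, and so grow at most polynomially in $y$, locally uniformly in $t$ (see also [14]). Since $e^{-V_t}$ has Gaussian decay, the differentiations and integrations by parts below are justified.

For functions of $(t,y)$, define
$$\mathcal Dh:=e^{V_t}\big(\partial_t-\tfrac12\Delta\big)(he^{-V_t})=\partial_th-\tfrac12\Delta h+\langle V_t',h'\rangle,$$
acting entrywise on vectors and matrices. Then
$$\frac d{dt}\int h\,d\mu_t=\int\mathcal Dh\,d\mu_t,\qquad\mathcal D(h')=(\mathcal Dh)'-V_t''h'.$$
For a smooth function $\Phi$ of a vector-valued $h$,
$$\mathcal D\Phi(h)=\Phi'(h)[\mathcal Dh]-\frac12\sum_i\Phi''(h)[\partial_ih,\partial_ih].\tag{7}$$
Both $(Q_th)e^{-V_t}$ and $V_t'e^{-V_t}$ solve the heat equation. Hence $\mathcal DQ_th=0$ and $\mathcal DV_t'=0$, and consequently $\mathcal DV_t''=-(V_t'')^2$.

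*Step 2: a monotone quantity.* Write $(\cdot,\cdot)_t$ and $|\cdot|_t$ for the inner product and norm of $L_2(\mu_t)$, also for vector-valued functions. Set $\lambda:=(k+1)\eta$ and
$$r_t:=Q_tr,\qquad p_t:=\eta^{k+1}Q_tp,\qquad g_t:=r_t+p_t.$$
Thus $\mathcal Dr_t=0$ and $\mathcal Dp_t=-\lambda p_t$. Define also
$$M:=V_t''+k\eta I\succeq\lambda I,\qquad F:=M^{-1}g_t',\qquad w:=\langle V_t',F\rangle-\operatorname{div}F,$$
so that $(w,h)_t=(F,h')_t$. Consider
$$\mathcal E(t):=(F,g_t')_t=(w,g_t)_t,\qquad\Psi(t):=|r_t|_t^2+2(r_t,p_t)_t-\mathcal E(t).$$

Along a direction $(\dot a,\dot M)$, the function $(a,M)\mapsto\langle M^{-1}a,a\rangle$ has first derivative $2\langle F,\dot a\rangle-\langle\dot MF,F\rangle$ and second derivative $2\langle M\dot F,\dot F\rangle$. Here $F=M^{-1}a$ and $\dot F=M^{-1}(\dot a-\dot MF)$. We have
$$\mathcal Dg_t'=-\lambda p_t'-V_t''g_t',\qquad\mathcal DM=-(V_t'')^2-k\eta^2I.$$
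So (7) gives
$$\mathcal D\langle F,g_t'\rangle=-2\lambda\langle F,p_t'\rangle-2\langle V_t''F,g_t'\rangle+\|V_t''F\|^2+k\eta^2\|F\|^2-\sum_i\langle M\partial_iF,\partial_iF\rangle.$$
Complete the square, using $g_t'-V_t''F=k\eta F$. Since $M\succeq\lambda I$, we get
$$\mathcal D\langle F,g_t'\rangle\le-2\lambda\langle F,p_t'\rangle-\|g_t'\|^2+\lambda\Big(k\eta\|F\|^2-\sum_i\|\partial_iF\|^2\Big).\tag{8}$$
Two integrations by parts yield
$$|w|_t^2=\int\Big(\langle V_t''F,F\rangle+\sum_{i,j}\partial_iF_j\,\partial_jF_i\Big)d\mu_t\le\mathcal E(t)-k\eta|F|_t^2+\sum_i|\partial_iF|_t^2.$$
Integrating (8), we therefore obtain
$$\frac{d\mathcal E}{dt}\le-2\lambda(w,p_t)_t-|g_t'|_t^2+\lambda\big(\mathcal E-|w|_t^2\big).$$
On the other hand, (7) implies
$$\frac d{dt}\big(|r_t|_t^2+2(r_t,p_t)_t\big)=-|g_t'|_t^2+|p_t'|_t^2-2\lambda(r_t,p_t)_t.$$
Subtract the two relations and use $\mathcal E=(w,r_t+p_t)_t$. This gives
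$$\frac{d\Psi}{dt}+\lambda\Psi\ge|p_t'|_t^2+\lambda|w-r_t|_t^2\ge0.$$
Thus $(1+t)^{k+1}\Psi(t)$ is nondecreasing on $(0,\infty)$.

*Step 3: small times.* As $t\to0$, we have $V_t''\to V''$, $Q_th\to h$ and $(Q_th)'\to h'$ locally uniformly, for $h=r,p$. The integrands defining $\Psi$, evaluated at $Y_t$, therefore converge almost surely. For $t\le1$ they are bounded in $L_2(\mathbb P)$, by (6) and Jensen's inequality. Since $r$ and $p$ are orthogonal,
$$\Psi(0+)=\|r\|_2^2-\int\langle(V''+kI)^{-1}g',g'\rangle\,d\mu.$$
It remains to prove that $\Psi(0+)\le0$.

*Step 4: large times.* In this step, constants may depend on $d,V,g,k$. Put $\phi(t):=|r_t|_t^2$ and $L(x,y):=\exp\{\langle x,y\rangle/t-\|x\|^2/(2t)\}$. By Jensen's inequality, $\mathbb EL(\xi,y)\ge e^{-\mathbb E\|\xi\|^2/(2t)}$. If $\gamma_t=N(0,tI)$ and $\tilde\xi$ is an independent copy of $\xi$, then
$$\phi(t)=\int\frac{(\mathbb E\,r(\xi)L(\xi,y))^2}{\mathbb EL(\xi,y)}\gamma_t(dy)\le e^{\mathbb E\|\xi\|^2/(2t)}\,\mathbb E\,r(\xi)r(\tilde\xi)e^{\langle\xi,\tilde\xi\rangle/t}.$$
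Expand the last exponential. The terms of order at most $k$ have zero expectation, because $r\perp\mathcal P_k$. The Gaussian tails of $\mu$ control the remainder for $t\ge2$. Hence
$$\phi(t)=O(t^{-k-1}).\tag{9}$$

By (6), we have $M\preceq(k+1)t^{-1}I$, $|r_t'|_t=O(t^{-1})$ and $|p_t'|_t=O(t^{-k-2})$. Also $|p_t|_t=O(t^{-k-1})$ and $d\phi/dt=-|r_t'|_t^2$. It follows that
$$\Psi(t)\le\phi(t)+2(r_t,p_t)_t-\frac t{k+1}|g_t'|_t^2\le\phi(t)+\frac t{k+1}\frac{d\phi}{dt}+o(t^{-k-1}).$$
Suppose that $\Psi(0+)>0$. By Step 2, $t^{k+1}\Psi(t)$ is then bounded away from zero for large $t$. The last display gives $\frac d{dt}(t^{k+1}\phi(t))\ge c/t$ for some $c>0$ and all large $t$. This contradicts (9). □

Next we prove Proposition 1.

*Proof* Write $\delta=\delta_K$ and $\varphi(t):=\sqrt{t(t+K-1)}$. By the definition of $\delta$,
$$\lambda:=1+\delta\varphi(1)=\kappa-\delta\varphi(\kappa).$$
The function $\varphi$ is concave, so $|t-\lambda|-\delta\varphi(t)$ is convex. It vanishes at $1$ and at $\kappa$. Consequently,
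$$\frac{(t-\lambda)^2}{t+K-1}\le\delta^2t,\qquad1\le t\le\kappa.\tag{10}$$

Fix $v\in\mathbb R^d$ and put $g(x):=\langle V'(x)-\lambda x,v\rangle$. Since $g$ is odd and $\mu_V$ is symmetric, $\Pi_{K-1}g$ is odd. As $K-1$ is even, $\Pi_{K-1}g=\Pi_{K-2}g$. Thus
$$g-\Pi_{K-1}g=\langle V'-S_{K-2},v\rangle.$$
Apply Theorem 3 with $k=K-1$, and then apply (10) to the eigenvalues of $V''(x)$:
$$\langle(\mathcal I_V-\mathcal I_{V,K-2})v,v\rangle\le\int\big\langle(V''-\lambda I)^2(V''+(K-1)I)^{-1}v,v\big\rangle d\mu_V\le\delta^2\langle\mathcal I_Vv,v\rangle.$$
Hence $\mathcal I_{V,K-2}\succeq(1-\delta^2)\mathcal I_V$, and inversion completes the proof. □

The proof of Theorem 2 uses two lemmas. In them, $\mu=\mu_V$ with $V\in\mathcal V_d(\kappa)$, and $P_N$ is the empirical measure of $N$ i.i.d. copies of $\xi$. We put $D:=\dim\mathcal P_k\le(2d)^k$. Constants depend only on $k,s,\kappa$ and on the orders of the moments involved.

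**Lemma 1** *The following statements hold.*

(a) *For $q\in\mathcal P_k$ and $2\le p<\infty$, we have $\|q\|_p\lesssim\|q\|_2$.*

(b) *For $q\in\mathcal P_k$ and $h\in\mathbb R^d$, we have $\|\partial_hq\|_2\lesssim\|h\|\,\|q\|_2$.*

(c) *There is $c_1>0$ such that, if $D\le c_1N$, the event*
$$\Omega:=\{P_Nq^2\ge c_1\|q\|_2^2\text{ for all }q\in\mathcal P_k\}$$
*has probability at least $1-e^{-c_1N}$.*

*Proof* Statement (a) holds for every log-concave probability measure, with a constant depending only on $k$ and $p$ [7].

For (b), take $\|h\|=1$ and condition on a line parallel to $h$. When centered at its mode, the conditional density lies between $(2\pi)^{-1/2}e^{-\kappa t^2/2}$ and $(\kappa/(2\pi))^{1/2}e^{-t^2/2}$. The bound on each line follows from the equivalence of norms on univariate polynomials of degree at most $k$. Integrate over the lines.

For (c), we use the small-ball argument of [16]. By (a) and the Paley–Zygmund inequality, $\mu\{q^2\ge\|q\|_2^2/2\}\ge c_2>0$ for all $q\in\mathcal P_k$. Each such set is a union of two sets of the form $\{\tilde q\ge0\}$ with $\tilde q\in\mathcal P_k$. These sets therefore form a class of VC dimension $O(D)$, and the expected supremum of $|P_N-\mu|$ over the class is $O(\sqrt{D/N})$ ([25], Chapter 8). If $D/N$ is small, the bounded differences inequality shows that the supremum is at most $c_2/2$ with probability at least $1-e^{-cN}$. On this event, $P_Nq^2\ge(c_2/4)\|q\|_2^2$ for all $q$. □

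The mean $\bar\xi$ of $N$ copies of $\xi$ is log-concave and has covariance at most $I/N$. Applying (a) to its coordinates, and then Minkowski's inequality, gives
$$\mathbb E\langle\bar\xi,v\rangle^2\le\|v\|^2/N,\qquad\mathbb E\|\bar\xi\|^p\lesssim(d/N)^{p/2}.\tag{11}$$

**Lemma 2** *Let $k\ge3$ and $\|u\|\le1$. On $\Omega$, let $\hat q_u$ be the unique minimizer of $P_Nq^2$ over $q\in\mathcal P_k$ with $P_Nq'=u$. Then*
$$\mathbb E\|\hat q_u-\psi_u\|_2^2\mathbf 1_\Omega\lesssim d^k/N.$$

*Proof* Put $v:=u-P_N\psi_u'$ and $\ell:=\langle v,\cdot\rangle$. By (2) and Lemma 1(a),(b), each coordinate of $v$ is an average of centered i.i.d. variables with bounded fourth moments. Thus $\mathbb E\|v\|^4\lesssim(d/N)^2$. Also $\mathbb E(P_N\|x\|^2)^2\lesssim d^2$, so
$$\mathbb E\|\ell\|_2^2+\mathbb EP_N\ell^2\lesssim d^2/N.$$

Let $e:=\hat q_u-\psi_u-\ell$. Then $P_Ne'=0$, and the optimality of $\hat q_u$ gives $P_N(\hat q_ue)=0$. With $w:=\mathcal I_{V,k}^{-1}u$, we obtain
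$$P_Ne^2=-P_N(\psi_ue-\partial_we)-P_N(\ell e).$$
Take an orthonormal basis $\phi_1,\dots,\phi_D$ of $\mathcal P_k$ in $L_2(\mu)$, and put
$$\zeta^2:=\sum_{j=1}^D\big(P_N(\psi_u\phi_j-\partial_w\phi_j)\big)^2.$$
By (1), each function $\psi_u\phi_j-\partial_w\phi_j$ has mean zero. Its variance is bounded by Lemma 1(a),(b). Hence $\mathbb E\zeta^2\lesssim D/N$. Moreover,
$$P_Ne^2\le\zeta\|e\|_2+(P_N\ell^2)^{1/2}(P_Ne^2)^{1/2}.$$
On $\Omega$, this implies $\|e\|_2\lesssim\zeta+(P_N\ell^2)^{1/2}$. The claim follows, since $d^2\le d^k$. □

We can now prove Theorem 2.

*Proof* Replacing $X_i$ by $X_i-\theta$ and $f$ by $f(\theta+\cdot)$ does not change the estimator. We may therefore assume $\theta=0$, so that $\bar X_j=\bar\xi_j$. Put $u:=f'(0)$, and note that $\|f'(x)-u\|\le\|x\|^\beta$. If $c$ is small enough, then $N\asymp n$, $D\le c_1N$ and $d^k\le N$.

*The Taylor term.* Expand $T^0$ by multilinearity. The terms containing none of $\bar\xi_1,\dots,\bar\xi_l$ form the Taylor polynomial of $f$ at $\bar\xi_0$, evaluated at zero. It differs from $f(0)$ by at most $\|\bar\xi_0\|^s$.

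The term $\langle f'(\bar\xi_0),\bar\xi_1\rangle$ differs from $\langle u,\bar\xi_1\rangle$ by $O(N^{-1/2}(d/N)^{\beta/2})$ in $L_2(\mathbb P)$, by independence and (11). Every remaining term has order $j\ge2$ and, given the other blocks, is linear in some $\bar\xi_i$ with $i\ge1$. By (11), its $L_2(\mathbb P)$-norm is $O(N^{-1/2}(d/N)^{(j-1)/2})$. Thus
$$\|T^0-f(0)-\langle u,\bar\xi_1\rangle\|_{L_2(\mathbb P)}\lesssim N^{-1/2}(d/N)^{\beta/2}+(d/N)^{s/2}.\tag{12}$$

*The correction term.* Put $r_v:=\psi_v-\langle v,\cdot\rangle$. By (2), $r_v$ is odd, $\int r_v'd\mu=0$ and $\|r_v\|_2\le2\|v\|$. Let $\Omega$ be the event of Lemma 1(c) for block $l+2$. We claim that
$$\big\|(T^1-T^0-P^{(1)}r_u)\mathbf 1_\Omega\big\|_{L_2(\mathbb P)}\lesssim N^{-1/2}\Big(\sqrt{d^k/N}+(d/N)^{\beta/2}\Big).\tag{13}$$
If $k=1$, then $\hat r$ is constant and $r_u=0$, so the left-hand side vanishes.

Let $k\ge3$. Condition on blocks $l+1$ and $l+2$, and put
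$$e:=\hat r-r_u,\qquad h:=2\bar\xi_0,\qquad R_h(x):=\hat r(-x)-\hat r(h-x).$$
Then
$$T^1-T^0-P^{(1)}r_u=\tfrac12P^{(1)}\big(e(x)-e(-x)\big)+\tfrac12P^{(1)}R_h.\tag{14}$$
By symmetry, the first term on the right has conditional $L_2$-norm at most $\|e\|_2/\sqrt N$.

For the second term, Taylor's formula gives $R_h(x)=-\sum_{j=1}^k(\partial_h^j\hat r)(-x)/j!$. Hence, by Lemma 1(b),
$$\|R_h\|_2\lesssim\|\hat r\|_2(\|h\|+\|h\|^k),$$
$$\Big|\int R_h\,d\mu\Big|\lesssim\Big|\Big\langle\int\hat r'd\mu,h\Big\rangle\Big|+\|\hat r\|_2(\|h\|^2+\|h\|^k).$$
Here $\|\hat r\|_2\le2+\|e\|_2$, and the vector $\int\hat r'd\mu=\int e'd\mu$ has norm $O(\|e\|_2)$. Blocks $0$ and $1$ are independent of each other and of $\hat r$. By (11) and $d\le\sqrt N$, the conditional $L_2$-norm of (14) is therefore at most a constant times
$$\frac{\|e\|_2}{\sqrt N}+(1+\|e\|_2)\frac dN\lesssim\frac{\|e\|_2}{\sqrt N}+\frac dN.$$
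Finally, $e=(\hat q-\psi_{\hat u})+r_{\hat u-u}$, and $\hat u$ is independent of block $l+2$. Lemma 2 and (11) give
$$\mathbb E\|e\|_2^2\mathbf 1_\Omega\lesssim d^k/N+(d/N)^\beta.$$
This proves (13).

*Averaging and truncation.* By (12) and (13), on $\Omega$ the difference $T^1-f(0)$ is approximated by $P^{(1)}\psi_u$ with the error stated in (3). Each block receives label $1$ in exactly one cyclic relabelling. The average of $\psi_u$ over all blocks differs from $L_n:=n^{-1}\sum_i\psi_u(\xi_i)$ by $O(1/n)$ in $L_2(\mathbb P)$. Hence (3) holds for the untruncated average, restricted to the event that Lemma 1(c) holds for every block. The complement of this event has probability $O(e^{-c_1N})$.

Projection onto $[-2,2]$ is bounded and 1-Lipschitz. So $\hat T_k$ is within the required $L_2(\mathbb P)$-distance of the projection of $f(0)+L_n$. Since $|f(0)|\le1$, this projection differs from $f(0)+L_n$ by at most $L_n^2$. Lemma 1(a) gives $\|L_n^2\|_{L_2(\mathbb P)}\lesssim1/n$, which completes the proof. □

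We turn to the lower bound, Theorem 4.

*Proof* *Step 1: a problem in the plane.* For a positive definite $2\times2$ matrix $H$ and $b>0$, put
$$a:=H_{11},\qquad J:=H_{11}-\frac{H_{12}^2}{H_{22}+(K-1)b}.$$
If $b=1$ and $H=I+(\kappa-1)v\otimes v$, where $v=(1,\sqrt t)/\sqrt{1+t}$, then
$$1-\frac Ja=\frac{(\kappa-1)^2}{(\kappa+t)(\kappa+K-1+K/t)}.$$
For $t=\sqrt{\kappa K/(\kappa+K-1)}$, this equals $\delta_K^2$, so that $a/J=\Lambda_K(\kappa)$. By continuity, it suffices to prove
$$\liminf_{n\to\infty}\mathfrak R_n\ge a/J\tag{15}$$
whenever $b$ and the eigenvalues of $H$ lie in a compact interval $\mathcal S\subset(1,\kappa)$. Fix such $H$ and $b$, and a small $\varepsilon>0$.

Let $W_0(x,z):=H_{12}xz+\frac12(H_{22}-b)z^2$, so that $W_0''=H-\operatorname{diag}(a,b)$. Take a smooth $\omega_0:\mathbb R\to[0,1]$ equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$. For $w=(x,z)$, define
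$$\omega(w):=\omega_0\big(\varepsilon'\log(\|w\|/R)\big),\qquad W:=\omega W_0.$$
We have $\|\omega'(w)\|\lesssim\varepsilon'/\|w\|$ and $\|\omega''(w)\|\lesssim\varepsilon'/\|w\|^2$. So we can choose $\varepsilon'>0$ such that, for every $R$,
$$\|W''-\omega W_0''\|\le\varepsilon\quad\text{on }\mathbb R^2.\tag{16}$$

Let $\bar J$ be the Fisher information for location of the density on $\mathbb R$ proportional to
$$q(x):=\int e^{-\Phi(x,z)}dz,\qquad\Phi(x,z):=\tfrac12ax^2+\tfrac12Kbz^2+W(x,z).$$
On the ball of radius $R$, the function $\Phi$ is the Gaussian potential with Hessian $H+\operatorname{diag}(0,(K-1)b)$. The first marginal of that Gaussian law has Fisher information $J$. Uniformly in $R$, we have $\Phi(w)\ge\|w\|^2/2$ and $|\partial_x\Phi(w)|\lesssim\|w\|$. Also $(q')^2/q\le\int(\partial_x\Phi)^2e^{-\Phi}dz$. Dominated convergence thus gives $\bar J\to J$ as $R\to\infty$.

Fix $R$ such that $\bar J\le J+\varepsilon$. Now $W$ is a fixed even smooth function with compact support. Unless stated otherwise, the constants below may depend on all the choices just made.

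*Step 2: a random polynomial.* Put $m:=d-1$, which tends to infinity. Write points of $\mathbb R^d$ as $(x,y)\in\mathbb R\times\mathbb R^m$, and let
$$\nu:=N(0,1/a)\otimes N(0,I_m/b).$$
Let $G=(G_S)$ be a standard Gaussian vector indexed by the $K$-element subsets of $\{1,\dots,m\}$, and denote its law by $\gamma$. With $y_S:=\prod_{i\in S}y_i$, define
$$z_G(y):=c_m\sum_SG_Sy_S,\qquad c_m^2:=\frac{b^{K-1}}{K\binom mK}\asymp m^{-K}.$$
We need three properties of $z_G$.

First, orthogonality of the monomials gives, for every $G$,
$$\int\big(z_G^2+\|z_G'\|^2\big)d\nu\lesssim m^{-K}\|G\|^2.\tag{17}$$

Second, write $z_G(y)=c_mA_G[y,\dots,y]$ with a symmetric $K$-linear form $A_G$. On any $K$ unit vectors, the value of $A_G$ is centered Gaussian with variance at most one. Taking the maximum over a product of $1/(2K)$-nets of the sphere gives $\mathbb E\|A_G\|\lesssim\sqrt m$. So there is a set $\mathcal G$ with $\gamma(\mathcal G)\ge1/2$ such that
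$$\|z_G^{(j)}(y)\|\lesssim m^{(1-K)/2}\|y\|^{K-j},\qquad G\in\mathcal G,\quad y\in\mathbb R^m,\quad j=1,2,3.\tag{18}$$

Third, as $m\to\infty$,
$$\mathbb E_\gamma z_G(y)^2\to\frac1{Kb}\ \text{ in }\nu\text{-probability},\qquad\|z_G'(y)\|^2\to1\ \text{ in }\gamma\otimes\nu\text{-probability}.\tag{19}$$
Indeed, the quantities
$$\mathbb E_\gamma z_G(y)^2=c_m^2\sum_Sy_S^2,\qquad\mathbb E_\gamma\|z_G'(y)\|^2=c_m^2\sum_S\sum_{i\in S}y_{S\setminus\{i\}}^2$$
are U-statistics with fixed kernels. They converge in probability to their means, which are $1/(Kb)$ and $1$. Given $y$, the vector $z_G'(y)$ is centered Gaussian with some covariance $\Gamma_y$. For a unit vector $v$,
$$\langle\Gamma_yv,v\rangle=c_m^2\sum_S\Big(\sum_{i\in S}v_iy_{S\setminus\{i\}}\Big)^2\le Kc_m^2\|y\|^{2K-2},$$
and the right-hand side is $O(1/m)$ in probability. The conditional variance of $\|z_G'(y)\|^2$ is at most $2\|\Gamma_y\|\operatorname{tr}\Gamma_y$, so it tends to zero in probability. This proves (19).

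*Step 3: the noise distributions.* Take a smooth $\chi_0:\mathbb R\to[0,1]$ equal to one on $(-\infty,1+\varepsilon/2]$ and to zero on $[1+\varepsilon,\infty)$. Put
$$\chi_G(y):=\chi_0(b\|y\|^2/m)\,\chi_0(\|z_G'(y)\|^2),\qquad U_G(x,y):=\chi_G(y)W(x,z_G(y)).$$
Define $V_G$ by $e^{-V_G}dx\,dy=Z_G^{-1}e^{-U_G}d\nu$, where $Z_G$ is the normalizing constant. Since $K$ is odd, $z_G$ is odd and $V_G$ is even. The quantities $U_G$, $\partial_xU_G$ and $\log Z_G$ are bounded uniformly in $G$ and $m$.

We claim that, if $\varepsilon$ is small enough, then for all large $m$ and all $G\in\mathcal G$,
$$V_G\in\mathcal V_d(\kappa),\qquad\langle\mathcal I_{V_G}^{-1}e_1,e_1\rangle\le\frac{1+2\varepsilon}a,\tag{20}$$
where $e_1$ is the first coordinate vector.

By (18), on the support of $\chi_G$ we have $\|z_G^{(j)}\|\lesssim m^{(1-j)/2}$ for $j=1,2,3$. It follows that $\|\chi_G'\|\lesssim m^{-1/2}$ and $\|\chi_G''\|\lesssim m^{-1}$. For $v\in\mathbb R^m$, let $B_v(h_1,h_2):=(h_1,\langle v,h_2\rangle)$. The chain rule gives, uniformly on $\mathbb R^d$,
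$$V_G''=\operatorname{diag}(a,bI_m)+\chi_G\,B_{z_G'}^*W''B_{z_G'}+O(m^{-1/2}).$$
Where $\chi_G\ne0$, we have $\|z_G'\|^2\le1+\varepsilon$. Put $v:=z_G'/(1\vee\|z_G'\|)$. By (16), $V_G''$ is within $C_\kappa\varepsilon+O(m^{-1/2})$ of
$$\operatorname{diag}(a,bI_m)+\chi_G\,\omega\,B_v^*W_0''B_v,\tag{21}$$
where $C_\kappa$ depends only on $\kappa$.

If $\chi_G\omega=0$, the spectrum of (21) lies in $\mathcal S$. If $\chi_G\omega=1$, its quadratic form at $h=(h_1,h_2)$ is
$$\langle HB_vh,B_vh\rangle+b\big(\|h\|^2-\|B_vh\|^2\big).$$
Since $\|B_vh\|\le\|h\|$, the spectrum again lies in $\mathcal S$. The general case is a convex combination of these two. As $\mathcal S\subset(1,\kappa)$ is compact, the first claim in (20) follows.

For the second claim, note that
$$\mathcal I_{V_G}e_1-ae_1=\int(\partial_xU_G)'\,d\mu_{V_G}.$$
By (16), $|\partial_x^2U_G|\le\varepsilon$. For any fixed unit vector $v\in\mathbb R^m$, we have $|\partial_v\partial_xU_G|\lesssim m^{-1/2}+|\partial_vz_G|$. The polynomial $\partial_vz_G$ has mean zero under $\nu$. The Gaussian Poincaré inequality and (18) therefore give
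$$\int(\partial_vz_G)^2d\nu\lesssim\int\|z_G''\|^2d\nu\lesssim1/m.$$
Since $d\mu_{V_G}/d\nu$ is bounded, $\|\mathcal I_{V_G}e_1-ae_1\|\le2\varepsilon$ for large $m$. Multiplying by $\mathcal I_{V_G}^{-1}$, whose norm is at most one, completes the proof of (20).

*Step 4: the Fisher information of the mixture.* Let $\gamma_0:=\gamma(\cdot\mid\mathcal G)$. For $w_i=(x_i,y_i)\in\mathbb R^d$, put
$$p_n(w_1,\dots,w_n):=\int\prod_{i=1}^ne^{-V_G(w_i)}\,\gamma_0(dG).$$
Let $J_n$ be the Fisher information about $t$ in the family $p_n(w_1-te_1,\dots,w_n-te_1)$. We will show that
$$J_n=n(\bar J+o(1)).\tag{22}$$

We have $J_n=\mathbb E(\sum_i\ell_i)^2$, where $\ell_i:=\partial_{x_i}\log p_n$ and the expectation is under $p_n$. The reflection $w_i\mapsto-w_i$ preserves $p_n$. It changes the sign of $\ell_i$ and leaves $\ell_j$ unchanged for $j\ne i$. All cross terms therefore vanish, and $J_n=n\mathbb E\ell_1^2$.

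Given $w_2,\dots,w_n$, the density of $w_1$ with respect to $\nu$ is proportional to
$$\tilde h:=\int e^{-U_G}\,\tilde\gamma(dG),$$
where $\tilde\gamma$ is the probability measure
$$\tilde\gamma(dG)\propto Z_G^{-n}\prod_{i=2}^ne^{-U_G(w_i)}\,\gamma_0(dG).$$
Hence $\mathbb E(\ell_1^2\mid w_2,\dots,w_n)=\mathcal J(\tilde h)$, where
$$\mathcal J(h):=\Big(\int h\,d\nu\Big)^{-1}\int\frac{(\partial_xh-axh)^2}h\,d\nu.$$
Because $U_G$ and $\log Z_G$ are bounded, $d\tilde\gamma/d\gamma\le e^{Cn}$ for all values of $w_2,\dots,w_n$.

Consider the map
$$\Xi:G\mapsto(e^{-U_G},\partial_xe^{-U_G})\in L_2(\nu;\mathbb R^2).$$
At each $(x,y)$, its value is a Lipschitz function of $(z_G(y),z_G'(y))$, with a constant independent of $x,y,m$. By (17) and the linearity of $z_G$ in $G$, the map $\Xi$ is $Cm^{-K/2}$-Lipschitz.

Recall that an $L$-Lipschitz function $g$ with $\int g\,d\gamma=0$ satisfies $\int e^{\lambda g}d\gamma\le e^{\lambda^2L^2/2}$ [21]. By Jensen's inequality,
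$$\int g\,d\tilde\gamma\le\inf_{\lambda>0}\Big(\frac{Cn}\lambda+\frac{\lambda L^2}2\Big)\lesssim L\sqrt n.$$
Apply this to the inner product of $\Xi-\int\Xi\,d\gamma$ with an arbitrary unit vector of $L_2(\nu;\mathbb R^2)$. Uniformly in $w_2,\dots,w_n$, we obtain
$$\Big\|\int\Xi\,d\tilde\gamma-\int\Xi\,d\gamma\Big\|_{L_2(\nu)}\lesssim\sqrt{\frac n{m^K}}\to0.\tag{23}$$

Let $\bar h(x):=\mathbb Ee^{-W(x,\zeta)}$, where $\zeta\sim N(0,1/(Kb))$. Then $\mathcal J(\bar h)=\bar J$. By (19), $\chi_G(y)=1$ with $\gamma\otimes\nu$-probability tending to one. Moreover, given $y$, the variable $z_G(y)$ is centered Gaussian, and its variance tends to $1/(Kb)$ in probability. Bounded convergence shows that the $L_2(\nu)$-distance between $\int\Xi\,d\gamma$ and $(\bar h,\partial_x\bar h)$ tends to zero.

Together with (23), this shows that $(\tilde h,\partial_x\tilde h)-(\bar h,\partial_x\bar h)$ tends to zero in $L_2(\nu)$, uniformly in $w_2,\dots,w_n$. These functions are uniformly bounded, and $\tilde h,\bar h$ are bounded away from zero. On this range, the integrand in $\mathcal J$ is Lipschitz in $(h,\partial_xh)$ with constant $C(1+x^2)$. Hence $\mathcal J(\tilde h)\to\bar J$ uniformly, which proves (22).

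*Step 5: the van Trees inequality.* Let $\theta_0$ be the center of the ball in Assumption 1. Shrinking the ball, we may assume that $\tau_n\to0$ while $\sqrt n\,\tau_n\to\infty$. The class $\mathcal V_d(\kappa)$ is invariant under rotations, so we may choose coordinates in which $f'(\theta_0)=\|f'(\theta_0)\|e_1$.

Draw $G\sim\gamma_0$. Independently, draw $t$ from the density $\tau_n^{-1}\cos^2(\pi t/(2\tau_n))$ on $[-\tau_n,\tau_n]$, whose Fisher information is $\pi^2/\tau_n^2=o(n)$. Generate the data with parameters $\theta_0+te_1$ and $V_G$. Given $t$, the data follow the shift family of Step 4. For every estimator $T$, the van Trees inequality [11] gives
$$\mathbb E\big(T-f(\theta_0+te_1)\big)^2\ge\frac{\big(\mathbb E\langle f'(\theta_0+te_1),e_1\rangle\big)^2}{J_n+\pi^2/\tau_n^2}=\frac{\|f'(\theta_0)\|^2+o(1)}{n(\bar J+o(1))}.$$
By (20), uniformly over $G\in\mathcal G$ and $|t|\le\tau_n$,
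$$\sigma_f^2(\theta_0+te_1,V_G)\le\frac{1+2\varepsilon}a\|f'(\theta_0)\|^2+o(1).$$
Since $\|f'(\theta_0)\|\ge c_0$, we conclude that
$$\liminf_{n\to\infty}\mathfrak R_n\ge\frac a{(1+2\varepsilon)(J+\varepsilon)}.$$
Letting $\varepsilon\to0$ proves (15). □

It remains to deduce Theorem 1 and Corollary 1.

*Proof* On $\Theta$ we have $\sigma_f^2(\theta,V)\ge c_0^2/\kappa$. Suppose that $d^{K-2}=o(n)$ and $d=o(n^{1-1/s})$. Then (4), applied to $\hat T_{K-2}$, and Proposition 1 give
$$\limsup_{n\to\infty}\mathfrak R_n\le\Lambda_K(\kappa).\tag{24}$$
Together with Theorem 4, this proves Theorem 1.

If $\log d=o(\log n)$, then (24) holds for every odd $K\ge3$, so $\limsup\mathfrak R_n\le1$. The argument of Step 5, with standard Gaussian noise in place of the mixture, gives $\liminf\mathfrak R_n\ge1$.

Otherwise, $d\ge n^\alpha$ along a subsequence, for some $\alpha>0$. Choose an odd $K\ge3$ with $K\alpha>1$. The proof of Theorem 4 applies along this subsequence and gives $\limsup\mathfrak R_n\ge\Lambda_K(\kappa)>1$. □
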